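# A Matrix-Parameter Relaxed HSS Preconditioner and the Matrix-Vector Complexity of Saddle Point Problems with a Given Positive Definite Block

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, the scalar parameter of the relaxed Hermitian and skew-Hermitian splitting (RHSS) preconditioner is replaced by a matrix. We treat saddle point problems with a symmetric positive definite block $A$ and a constraint matrix $B$ of full row rank, in exact arithmetic. The resulting family needs no new factorization. It contains the RHSS preconditioner and a parameter-free member built on the BFBt approximation. With conjugate gradient acceleration, this member reaches relative energy error $\varepsilon\le1/6$ within $3\nu$ steps for every $B$. Here $\nu$ is an explicit number that discounts outlying eigenvalues at both ends of the spectrum of $A$. Conversely, for every $A$, an algorithm that knows $A$ and $BB^T$ but otherwise uses $B$ only in matrix-vector products needs at least $\nu/24-1$ products in the worst case. This also holds for randomized algorithms, with the error measured in root mean square. Krylov acceleration of RHSS can need order $\nu^2$ steps to reduce the multiplier error by a fixed factor. For a five-point model of boundary multipliers with spacing $h$, another member of the family achieves such a reduction in $O(h^{-1/5})$ steps, while accelerated RHSS needs at least order $h^{-1/4}$ steps in the worst case.

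*Mathematics subject classification:* 65F10, 65F08, 65Y20.

*Key words:* Saddle point problems, Preconditioning, Relaxed HSS preconditioner, Krylov subspace method, Lower bounds.

## 1. Introduction

Meshfree methods, such as the element-free Galerkin (EFG) method [4], build their trial functions from scattered nodes. These functions do not interpolate, so essential boundary conditions are often imposed through an augmented Lagrangian [21]. Like mixed finite elements and equality constrained optimization [7], this leads to the saddle point problem

$$\mathcal Ax\equiv\begin{bmatrix}A&B^T\\-B&0\end{bmatrix}\begin{bmatrix}u\\\lambda\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}\equiv b.\tag{1.1}$$

Throughout, $A\in\mathbb R^{n\times n}$ is symmetric positive definite, $B\in\mathbb R^{m\times n}$ has full row rank, and all computations are exact. The solution is denoted by $(u_\star,\lambda_\star)$. We put $G=BB^T$ and $S=BA^{-1}B^T$. The eigenvalues of $A$ are $a_1\ge\dots\ge a_n$, and those of $G^{-1}S$ are $\mu_1\ge\dots\ge\mu_m$.

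The HSS iteration of Bai, Golub and Ng [2] was applied to (1.1) by Benzi and Golub [6]. Cao, Yao, Jiang and Niu [10] relaxed it to the RHSS iteration, which needs one solve with $A$ and one with $G$ per step. They proved that it converges for $0<\alpha<2/\mu_1$, with optimal factor

$$\rho_{RHSS}=\frac{\mu_1-\mu_m}{\mu_1+\mu_m}.\tag{1.2}$$

They also showed that the nonunit eigenvalues of the preconditioned matrix lie in $[\alpha\mu_m,\alpha\mu_1]$, and that its minimal polynomial has degree at most $m+1$. Later variants include the REHSS preconditioner [20] and the preconditioners in [9].

With the same two solves, the GSOR method [3] and the conjugate gradient (CG) method attain the factor $(\sqrt{\mu_1}-\sqrt{\mu_m})/(\sqrt{\mu_1}+\sqrt{\mu_m})$. CG also disposes of each large outlier among the $\mu_i$ in one step, but small outliers are more expensive [1]. For an unfavourable $B$ we have $\mu_1/\mu_m=a_1/a_n$. The corresponding square-root factor also governs ADMM, and Zhang and White [22] showed that GMRES does not improve it in the worst case. Elman's BFBt approximation [13,14] of $S^{-1}$ is another method that needs only solves with $G$.

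Lower bounds for linear systems go back to Nemirovsky and Yudin [19]. They were extended to randomized algorithms by Braverman et al. [8] and by Dereziński, Epperly and Meyer [11], who also treat large outliers. These bounds concern the hardest matrix in a class. They do not say how fast (1.1) can be solved when $A$ is a given matrix that has already been factorized.

In this paper, we answer that question up to absolute constants, for every $A$. Let $m_0=\min\{m,n-m+1\}$ and define

$$q_p=\frac{\sqrt{a_p}-\sqrt{a_{n+1-p}}}{\sqrt{a_p}+\sqrt{a_{n+1-p}}},\qquad 1\le p\le\frac{n+1}2,\tag{1.3}$$

$$\nu=\nu(A,m,\varepsilon)=\min\{p\ge1:\ p=m_0\ \text{ or }\ q_p^{\,p}\le\varepsilon\}.\tag{1.4}$$

The numbers $q_p\in[0,1)$ are nonincreasing in $p$. We embed RHSS in a family of matrix-parameter RHSS (MRHSS) preconditioners. One member corresponds to BFBt and has no free parameter. When accelerated by CG, it uses one solve with $A$ and two with $G$ per step. For every $B$ and every $p$, its relative energy error after $k\ge2p-1$ steps is at most

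$$2\,q_p^{\,2(k-2p+2)}.$$

Our main result, Theorem 4.2, states that for $\varepsilon\le1/6$ the resulting count of $3\nu$ steps has optimal order for each individual $A$, in the worst case over $B$ and the right-hand side. The competing algorithms may be adaptive and randomized, and may compute freely with $A$ and $G$. They learn more about $B$ only through products with $B$ and $B^T$. The upper bound combines classical tools. The main work is the lower bound, which has to hold in a dimension proportional to the number of products. To our knowledge this characterization is new.

Section 2 sets up a model problem. Section 3 constructs the MRHSS preconditioner and treats the iteration, the preconditioned matrix and the implementation. Section 4 proves optimality. In Section 5, examples show that no Krylov acceleration of RHSS satisfies the new bounds. Section 6 concludes.

## 2. A Model Problem

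Consider the Poisson equation on the unit square, with an essential condition on one side and natural conditions on the others. The essential condition is imposed by multipliers together with a fixed penalty $\beta>0$. To obtain closed formulas, we use the five-point scheme on $m\times m$ regular nodes in place of the EFG shape functions. This section is needed only for the examples.

Let $m\ge2$, $h=1/m$ and $n=m^2$. Let $L\in\mathbb R^{m\times m}$ be the matrix of the quadratic form $\sum_{i=1}^{m-1}(v_{i+1}-v_i)^2$. Its eigenvalues are $\xi_j^2$, where $\xi_j=2\sin((j-1)\pi h/2)$ for $1\le j\le m$. The blocks are

$$B=e_1^T\otimes I,\qquad A=L\otimes I+I\otimes L+\beta hB^TB.\tag{2.1}$$

Thus $G=I$ and $BAB^T=(1+\beta h)I+L$. For this problem, the constants in $\asymp$ and $O(\cdot)$ depend only on $\beta$.

**Lemma 2.1.** *For (2.1), the eigenvector of $L$ belonging to $\xi_j^2$ is an eigenvector of $S$ belonging to $\mu_j$. Moreover,*

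$$\mu_j\asymp\frac1{jh}\quad(1\le j\le m),\qquad \mu_j\le\Big(1+\frac6j\Big)\mu_{j+1}\quad(2\le j<m).$$

*Proof.* Diagonalizing $L$ in the second Kronecker factor shows that the eigenvalue of $S$ is $1/(\beta h+\sigma(\xi_j))$, where

$$\sigma(\xi)=\min\{v^TLv+\xi^2v^Tv:\ v_1=1\}.$$

The function $\sigma(\xi)$ is nondecreasing, so this eigenvalue is $\mu_j$. The function $\sigma(\xi)/\xi^2$ is nonincreasing. Hence for $j\ge2$,

$$\mu_j/\mu_{j+1}\le(\xi_{j+1}/\xi_j)^2\le j^2/(j-1)^2\le1+6/j.$$

If $\xi=2\sinh(t/2)$, the minimizer is proportional to $v_i=\cosh((m+\frac12-i)t)$, and

$$\sigma(\xi)=\xi\,\frac{\sinh(mt)}{\cosh((m-\frac12)t)}.$$

For $2h\le\xi\le2$ we have $h\le t\le2$, so the quotient lies between $\tanh1$ and $\exp(1)$. Therefore $\sigma(\xi_j)\asymp jh$ for $j\ge2$. Since $\sigma(\xi_1)=0$, the lemma follows. □

## 3. The Matrix-Parameter RHSS (MRHSS) Preconditioner

### 3.1. The RHSS preconditioner and the MRHSS preconditioner

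For a nonsingular matrix $D\in\mathbb R^{m\times m}$, let

$$\mathcal P=\begin{bmatrix}A&AB^TD^{-1}\\-B&0\end{bmatrix},\qquad \mathcal P-\mathcal A=\begin{bmatrix}0&(AB^T-B^TD)D^{-1}\\0&0\end{bmatrix}.$$

The RHSS preconditioner of [10] is the case $D=\alpha I$. On the other hand, $\|AB^T-B^TD\|_F$ is minimized by $D=G^{-1}BAB^T$. This is the least-squares commutator idea of [14]. We combine the two choices and take

$$D=G^{-1}B(\alpha I+\omega A)B^T,\qquad M=DG^{-1}.\tag{3.1}$$

We call $\mathcal P$ with this $D$ the MRHSS preconditioner. The real pair $(\alpha,\omega)$ is *admissible* if $B(\alpha I+\omega A)B^T$ is positive definite, and then $M$ is symmetric positive definite. Negative values of $\alpha$ are allowed. For $(\alpha,\omega)=(0,1)$, the matrix $M$ is the BFBt approximation of $S^{-1}$ from [13].

**Algorithm 3.1.** *(The MRHSS iteration method.) Choose an admissible pair and a vector $x^0$. For $k=0,1,\dots$, compute*

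$$x^{k+1}=x^k+\mathcal P^{-1}(b-\mathcal Ax^k).$$

### 3.2. Analysis of the MRHSS iteration

The system $\mathcal Pz=r$ is solved by

$$y=G^{-1}(BA^{-1}r_1+r_2),\qquad z_1=A^{-1}r_1-B^Ty,\qquad z_2=Dy.\tag{3.2}$$

Applying (3.2) to the block columns of $\mathcal A$ gives

$$\mathcal P^{-1}\mathcal A=\begin{bmatrix}I&E\\0&MS\end{bmatrix},\qquad E=A^{-1}B^T-B^TG^{-1}S.\tag{3.3}$$

Since $M$ and $S$ are symmetric positive definite, $MS$ is diagonalizable with eigenvalues $\theta_1\ge\dots\ge\theta_m>0$. Multiplying $(\alpha,\omega)$ by $\tau>0$ multiplies every $\theta_i$ by $\tau$. The quantity $\max_i|1-\tau\theta_i|$ is smallest when $\tau\theta_1-1=1-\tau\theta_m$. This proves the following theorem, which for $\omega=0$ is [10, Theorem 3.1].

**Theorem 3.1.** *For an admissible pair, the iteration matrix of Algorithm 3.1 has spectral radius $\max_i|1-\theta_i|$. The iteration converges for every $x^0$ if and only if $\theta_1<2$. Among the pairs $\tau(\alpha,\omega)$, the best is given by $\tau=2/(\theta_1+\theta_m)$, with convergence factor*

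$$\rho_{opt}=\frac{\theta_1-\theta_m}{\theta_1+\theta_m}.$$

### 3.3. Analysis of the preconditioned matrix

In this subsection $(\alpha,\omega)=(0,1)$. Put $Y=B^TG^{-1/2}$, and choose $Z$ so that $[Y\ Z]$ is orthogonal. With $H=Y^TAY$ and $T=Y^TA^{-1}Y$, we have

$$MS=G^{-1/2}HTG^{1/2},\qquad H-T^{-1}=Y^TAZ(Z^TAZ)^{-1}Z^TAY.\tag{3.4}$$

The second identity is the block inversion formula.

The next theorem shows that outliers at either end of the spectrum of $A$ can produce only *large* outliers of $MS$. For $p=1$ it is the matrix Kantorovich inequality of Marshall and Olkin [18], whose argument we apply on a subspace. Closely related inequalities for canonical correlations were studied by Drury [12].

**Theorem 3.2.** *Let $(\alpha,\omega)=(0,1)$. Then $\theta_m\ge1$, and $\theta_i=1$ for $i>n-m$. If $2p-1\le m$, then*

$$\theta_{2p-1}\le K_p:=\frac{(a_p+a_{n+1-p})^2}{4a_pa_{n+1-p}}.\tag{3.5}$$

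*Proof.* The $\theta_i$ are the eigenvalues of the pencil $(H,T^{-1})$. By (3.4), $H-T^{-1}$ is positive semidefinite of rank at most $n-m$. This gives the first two assertions.

Put $a_+=a_p$ and $a_-=a_{n+1-p}$. For $a\in[a_-,a_+]$ we have $a+a_+a_-/a\le a_++a_-$. Fix an orthonormal eigenbasis of $A$. Consider the vectors $w$ for which $Yw$ is orthogonal to the first $p-1$ and the last $p-1$ eigenvectors. They form a subspace of codimension at most $2p-2$, on which

$$w^THw\le w^T\big((a_++a_-)I-a_+a_-T\big)w\le K_p\,w^TT^{-1}w.$$

The last inequality holds because $t(a_++a_--a_+a_-t)\le K_p$ for all real $t$. The Courant–Fischer theorem gives (3.5). □

Let $\varrho=(a_1-a_n)/(a_1+a_n)$, which for $m\ge2$ is the largest value of (1.2) over $B$. Since $K_1=1/(1-\varrho^2)$, Theorems 3.1 and 3.2 give $\rho_{opt}\le\varrho^2/(2-\varrho^2)$ for every $B$.

**Theorem 3.3.** *Let $(\alpha,\omega)=(0,1)$. Then $\mathcal P^{-1}\mathcal A$ is diagonalizable, and its minimal polynomial has degree at most $\min\{m,n-m\}+1$.*

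*Proof.* By (3.3), every nonzero vector $(u,0)$ is an eigenvector. Let $v$ run through an eigenbasis of $MS$, with $MSv=\theta v$. If $\theta\ne1$, then $(Ev/(\theta-1),v)$ is an eigenvector of $\mathcal P^{-1}\mathcal A$.

If $\theta=1$, put $w=G^{1/2}v$. Then $(H-T^{-1})Tw=0$, and (3.4) gives $Z^TAYTw=0$. Hence $AYTw=YHTw=Yw$, so that $Ev=A^{-1}Yw-YTw=0$. Thus $(0,v)$ is an eigenvector.

This yields $n+m$ independent eigenvectors. By Theorem 3.2, at most $\min\{m,n-m\}$ eigenvalues differ from $1$. □

### 3.4. Implementation

By (3.3), the multiplier evolves independently of $u$. We may therefore accelerate the iteration by applying CG, with $M$ as approximate inverse, to $S\lambda=BA^{-1}f+g$.

**Algorithm 3.2.** *(The accelerated MRHSS method.) Put $\lambda^0=0$ and $u^0=A^{-1}f$. For $k=0,1,\dots$:*

1. *Compute $r^k=Bu^k+g$, and stop if $r^k=0$.*
2. *Solve $Gy=r^k$ and $Gy'=BAB^Ty$. Put $z=\alpha y+\omega y'$ and $\delta_k=z^Tr^k$.*
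3. *Put $d^k=z$ if $k=0$, and $d^k=z+(\delta_k/\delta_{k-1})d^{k-1}$ otherwise.*
4. *Put $w=B^Td^k$, solve $Av=w$, and put $\tau=\delta_k/(w^Tv)$.*
5. *Put $\lambda^{k+1}=\lambda^k+\tau d^k$ and $u^{k+1}=u^k-\tau v$.*

A step takes one solve with $A$, two solves with $G$, one product with $A$, and two products with each of $B$ and $B^T$. The matrices to be factorized are the same as for RHSS.

Excluding the trivial case $u^0=u_\star$, we measure the error by

$$\mathrm{ERR}(u)=\frac{\|u-u_\star\|_A}{\|u^0-u_\star\|_A},\qquad u^0=A^{-1}f.$$

Since $u^k=A^{-1}(f-B^T\lambda^k)$, we also have $\mathrm{ERR}(u^k)=\|\lambda^k-\lambda_\star\|_S/\|\lambda_\star\|_S$. The following bounds therefore control both unknowns.

**Theorem 3.4.** *For an admissible pair and $0\le j<\min\{k,m\}$, Algorithm 3.2 satisfies*

$$\mathrm{ERR}(u^k)\le2\left(\frac{\sqrt{\theta_{j+1}}-\sqrt{\theta_m}}{\sqrt{\theta_{j+1}}+\sqrt{\theta_m}}\right)^{k-j}.\tag{3.6}$$

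*For $(\alpha,\omega)=(0,1)$, it terminates within $m_0$ steps, and*

$$\mathrm{ERR}(u^k)\le2\,q_p^{\,2(k-2p+2)}\qquad\Big(1\le p\le\frac{n+1}2,\quad k\ge2p-1\Big).\tag{3.7}$$

*For this pair and $0<\varepsilon\le1/2$, the error is at most $\varepsilon$ after $3\nu-2$ steps.*

*Proof.* Estimate (3.6) is the classical bound for large outliers [1], and we recall the argument. The relative CG error is at most $\max_i|\pi(\theta_i)|$ for every polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$. Take $\prod_{i\le j}(1-t/\theta_i)$ times the normalized Chebyshev polynomial of degree $k-j$ for $[\theta_m,\theta_{j+1}]$. The first factor vanishes at $\theta_1,\dots,\theta_j$ and lies in $[0,1]$ on that interval. If the interval is a point, use $1-t/\theta_m$ as the second factor.

Now let $(\alpha,\omega)=(0,1)$. CG terminates within $m$ steps. If $n-m<m$, then Theorem 3.2 and (3.6) with $j=n-m$ give termination within $n-m+1$ steps.

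For (3.7) we may therefore assume $2p-1\le m$. It then follows from (3.6) with $j=2p-2$, Theorem 3.2, and the identity

$$\frac{\sqrt{K_p}-1}{\sqrt{K_p}+1}=q_p^2.$$

Finally, let $k=3\nu-2$. If $\nu=m_0$, the algorithm has terminated. Otherwise (3.7) with $p=\nu$ bounds the error by $2q_\nu^{2\nu}\le2\varepsilon^2\le\varepsilon$. □

For a particular $B$, the RHSS pair $(1,0)$ may still be the faster one. One can run both pairs and keep the better iterate. It is identified without knowing the solution, because $\|\lambda^k-\lambda_\star\|_S^2=\|\lambda_\star\|_S^2-(r^0)^T\lambda^k$.

## 4. Optimality of the Accelerated Method

By an *algorithm of cost $k$* we mean a measurable, possibly randomized procedure of the following kind. It is given $A$, $G$, $f$ and $g$, and may compute with them without restriction. It requests at most $k$ products with $B$ and at most $k$ products with $B^T$, adaptively and in any order. It then returns a vector $\hat u$.

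A step of the HSS, RHSS or REHSS method has bounded cost in this sense, with or without Krylov acceleration. A step of Algorithm 3.2 has cost $2$.

We first bound the cost of evaluating a rational function of an unknown unitary matrix. We then embed that problem in (1.1). Below, $|\cdot|$ is the Euclidean norm and $\ln0=-\infty$.

### 4.1. A rational function of an unknown unitary matrix

Fix $0<q<1$, and let $e=e_1\in\mathbb C^N$. For a contraction $X\in\mathbb C^{N\times N}$ put

$$\varphi(X)=(X-qI)(I-qX)^{-1}.$$

For every vector $z$,

$$|(I-qX)z|^2-|(X-qI)z|^2=(1-q^2)(|z|^2-|Xz|^2).\tag{4.1}$$

In particular, $\varphi(U)$ is unitary when $U$ is unitary.

The part of $U$ revealed by matrix-vector products is a partial isometry $X$. For such an $X$, the matrices $P=I-X^*X$ and $Q=I-XX^*$ are orthogonal projectors of a common rank $d$. Define

$$F=P(I-qX)^{-1}e,\qquad C=qP(I-qX)^{-1}:\ \operatorname{ran}Q\to\operatorname{ran}P.$$

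The map $C$ is essentially Livšic's characteristic function of $X$, evaluated at $q$. Its determinant is taken in orthonormal bases, so $|\det C|$ is well defined. By (4.1),

$$V:=1-|\varphi(X)e|^2=(1-q^2)|F|^2.\tag{4.2}$$

Also $\|C\|\le q$. Indeed, let $v\in\operatorname{ran}Q$ and $z=q(I-qX)^{-1}v$. Then $z=q(Xz+v)$ with $Xz\perp v$, so

$$q^2|v|^2=(1-q^2)|z|^2+q^2|Pz|^2\ge|Pz|^2=|Cv|^2.$$

Now let $x\in\operatorname{ran}P$ and $y\in\operatorname{ran}Q$ be unit vectors. In orthonormal bases of these spaces beginning with $x$ and $y$, write

$$F=\begin{bmatrix}F_1\\F_2\end{bmatrix},\qquad C=\begin{bmatrix}C_{11}&C_{12}\\C_{21}&C_{22}\end{bmatrix},$$

where $F_1$ and $C_{11}$ are scalars. For $|\zeta|=1$, the matrix $X'=X+\zeta yx^*$ is again a partial isometry, and we mark its quantities with primes. The Sherman–Morrison formula gives

$$F'=F_2+\frac{\zeta F_1C_{21}}{1-\zeta C_{11}},\qquad C'=C_{22}+\frac{\zeta C_{21}C_{12}}{1-\zeta C_{11}}.\tag{4.3}$$

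Thus $C'$ is the Schur complement of the first entry in $\begin{bmatrix}\zeta C_{11}-1&C_{12}\\\zeta C_{21}&C_{22}\end{bmatrix}$. Linearity of the determinant in the first column gives

$$\det C'=\frac{\det C_{22}-\zeta\det C}{1-\zeta C_{11}}.\tag{4.4}$$

**Lemma 4.1.** *Let $d\ge3$ and $X'=X+yx^*$. Suppose that one of the unit vectors $x\in\operatorname{ran}P$, $y\in\operatorname{ran}Q$ is fixed and the other is uniformly distributed. Then*

$$\mathbb E\ln|\det C'|\ge\ln|\det C|,\tag{4.5}$$

$$\mathbb E\ln V'\ge\begin{cases}\ln V-\dfrac1{d-1},&\text{if $x$ is random},\\[2mm]\ln V+\dfrac2{d-2}\big(\ln|\det C|-1\big),&\text{if $y$ is random}.\end{cases}\tag{4.6}$$

*Proof.* We use two standard facts. First, if a vector function $\psi$ is holomorphic near the closed unit disc, then the mean of $\ln|\psi|$ over the unit circle is at least $\ln|\psi(0)|$. Second, project a uniform unit vector of $\mathbb C^d$ onto a fixed subspace of dimension $j$. The squared length has the distribution $\mathrm{Beta}(j,d-j)$, so its logarithm has mean $-\sum_{i=j}^{d-1}1/i$.

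The matrix $X'$ has the same law as $X+\zeta yx^*$, where $\zeta$ is independent and uniform on the unit circle. Since $|C_{11}|<1$, Jensen's formula shows that the logarithm of the modulus of (4.4) has mean $\ln\max\{|\det C_{22}|,|\det C|\}$ over $\zeta$. This proves (4.5).

If $x$ is random, the two facts applied to (4.3) give

$$\mathbb E\ln|F'|^2\ge\mathbb E\ln|(P-xx^*)F|^2=\ln|F|^2-\frac1{d-1}.$$

If $y$ is random, then $P'=P-xx^*$ is fixed, and

$$F'(y)=P'F+\frac{(x^*F)P'Cy}{1-x^*Cy}$$

is holomorphic near the closed unit ball of $\operatorname{ran}Q$. Choose a subspace $\mathcal N\subset\operatorname{ran}Q$ of dimension $d-2$ such that $C\mathcal N$ is orthogonal to both $x$ and $F$. Write $y=y_1+y_2$ with $y_1\perp\mathcal N$ and $y_2\in\mathcal N$. The law of $y$ is invariant under $y\mapsto\zeta y_1+y_2$, so the first fact gives

$$\mathbb E\ln|F'(y)|^2\ge\mathbb E\ln|F'(y_2)|^2.$$

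By the choice of $\mathcal N$, and since $|Cy_2|\le1$,

$$|F'(y_2)|^2=|P'F|^2+|x^*F|^2|Cy_2|^2\ge|F|^2|Cy_2|^2.$$

Let $\sigma_1,\dots,\sigma_{d-2}$ be the singular values of $C$ restricted to $\mathcal N$. Hadamard's inequality and $\|C\|\le1$ give $\prod_i\sigma_i\ge|\det C|$. The vector $y_2/|y_2|$ is uniform on the unit sphere of $\mathcal N$. Hence $|Cy_2|^2/|y_2|^2$ is a convex combination of the $\sigma_i^2$ whose weights have mean $1/(d-2)$. By concavity of the logarithm and the second fact,

$$\mathbb E\ln|Cy_2|^2\ge\mathbb E\ln|y_2|^2+\frac1{d-2}\sum_i\ln\sigma_i^2\ge\frac2{d-2}\big(\ln|\det C|-1\big).$$

Together with (4.2), this proves (4.6). □

We now condition a random matrix on the answers that an algorithm has received. This is the hidden random matrix method of [8], and a version for one-sided products with Haar orthogonal matrices is [11, Theorem 3.1]. Our addition is the determinant estimate (4.5), which controls the progress of all the products together.

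Put $\gamma=(1+2q)/(2+q)$ and $e'=\gamma e_1+\sqrt{1-\gamma^2}\,e_2$.

**Lemma 4.2.** *Let $k\ge0$ and $s\ge1$ be integers, and put $N=2(s+1)(k+1)$ and $t=(1+1/s)k+1$. Let $U$ be uniformly distributed among the unitary matrices with $Ue=e'$. Suppose that a deterministic procedure computes $\hat w$ from at most $k$ adaptive products with $U$ and at most $k$ with $U^*$. Then*

$$\mathbb E|\hat w-\varphi(U)e|^2\ge q^{2t}/12.\tag{4.7}$$

*If $\hat w$ is always a unit vector, then also*

$$\mathbb E\ln|\hat w-\varphi(U)e|\ge\ln(q^{2t}/24).\tag{4.8}$$

*Proof.* Initially the known part of $U$ is $X_0=e'e^*$. If the known part is $X$, then $Uv=Xv+UPv$ and $U^*v=X^*v+U^*Qv$. We may therefore assume that $U$ is applied only to unit vectors in $\operatorname{ran}P$, and $U^*$ only to unit vectors in $\operatorname{ran}Q$. By adding products, we may assume that there are exactly $k$ of each kind.

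Let $X_i$ be the known part after $i$ products, with quantities $P_i,Q_i,C_i,V_i$. Conditionally on the first $i$ answers, $U-X_i$ is a uniformly distributed isometry from $\operatorname{ran}P_i$ onto $\operatorname{ran}Q_i$, extended by zero. This follows by induction from unitary invariance. Such an isometry, or its adjoint, maps a fixed unit vector to a uniform one. Given that image, it is again uniform between the two orthogonal complements. Thus each product is a step as in Lemma 4.1, with $y$ random for $U$ and $x$ random for $U^*$. At every step,

$$d-2\ge\Delta:=N-2k-2=2s(k+1).$$

To find the initial values, apply (4.3) and (4.4) with $X=0$, $x=e$, $y=e'$ and $\zeta=1$. In suitable bases, $C$ is $q$ times a plane rotation with cosine $\gamma$. Since $(\gamma-q)/(1-q\gamma)=1/2$, we get

$$V_0=\frac{q^2(1-q^2)(1-\gamma^2)}{(1-q\gamma)^2}=\frac34q^2,\qquad|\det C_0|=\frac12q^{N-1}.$$

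By (4.5), the nonpositive sequence $\ln|\det C_i|$ is an integrable submartingale. Let $\tau_l$ be the number of products made before the $l$th product with $U$. The kind of each product is determined by the earlier answers, so $\tau_l$ is a bounded stopping time. Optional stopping gives $\mathbb E\ln|\det C_{\tau_l}|\ge\ln|\det C_0|$. Summing (4.6), we obtain

$$\begin{aligned}\mathbb E\ln V_{2k}&\ge\ln V_0+\frac2\Delta\sum_{l=1}^k\mathbb E\ln|\det C_{\tau_l}|-\frac{3k}\Delta\\&\ge\ln\frac34+\Big(2+\frac{2k(N-1)}\Delta\Big)\ln q-\frac k\Delta(3+2\ln2).\end{aligned}$$

Now $(N-1)/\Delta\le1+1/s$, $k/\Delta\le1/2$ and $\frac38\exp(-\frac32)>\frac1{12}$. Hence

$$\mathbb E\ln V_{2k}\ge\ln(q^{2t}/12).\tag{4.9}$$

Finally, condition on all the answers, which fixes $\hat w$ and $X=X_{2k}$. The law of $U$ is invariant under $U\mapsto X+\zeta(U-X)$ for $|\zeta|=1$. The function $\zeta\mapsto\varphi(X+\zeta(U-X))e$ is holomorphic near the closed unit disc. So the unit vector $\varphi(U)e$ has conditional mean $\varphi(X)e$ and conditional variance $V_{2k}$. Therefore $\mathbb E|\hat w-\varphi(U)e|^2\ge\mathbb EV_{2k}$, and (4.7) follows from (4.9) and Jensen's inequality.

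If $|\hat w|=1$, the same invariance shows that the conditional mean of $\ln|\hat w-\varphi(U)e|$ is at least

$$\ln|\hat w-\varphi(X)e|\ge\ln\big(1-|\varphi(X)e|\big)\ge\ln(V_{2k}/2).$$

With (4.9), this proves (4.8). □

### 4.2. The lower bound for a given leading block

**Theorem 4.1.** *Let $A$ be any symmetric positive definite matrix of order $n$. Let $k\ge0$ and $s\ge1$ be integers, put*

$$p=4(s+1)(k+1),\qquad t=(1+1/s)k+1,$$

*and suppose that $3p\le m\le n-p$. Consider the problems (1.1) with this $A$, with $BB^T=I_m$ and with $g=0$. Every algorithm of cost $k$ has the following properties.*

*(a) On at least one of these problems, $\big(\mathbb E\,\mathrm{ERR}(\hat u)^2\big)^{1/2}\ge q_p^{\,t}/5$.*

*(b) If $\mathrm{ERR}(\hat u)\le\varepsilon$ with probability at least $2/3$ on each of them, then $\varepsilon\ge q_p^{\,3t}/500$.*

*Proof.* We may assume that $q=q_p>0$. Put $a_+=a_p$ and $a_-=a_{n+1-p}$. We first compress $A$ to a matrix with only these two eigenvalues, by an elementary case of the construction of Fan and Pall [15].

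Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $A$ for $a_1,\dots,a_n$. For $1\le i\le p$ we have $a_i\ge a_+\ge a_{p+i}$ and $a_{n+1-p-i}\ge a_-\ge a_{n+1-i}$. So there are unit vectors

$$v_i^+\in\operatorname{span}\{v_i,v_{p+i}\},\qquad v_i^-\in\operatorname{span}\{v_{n+1-p-i},v_{n+1-i}\}$$

with $\|v_i^\pm\|_A^2=a_\pm$. Since $n\ge4p$, these $2p$ invariant planes are mutually orthogonal. Denote their sum by $\mathcal E$. Define an isometry $J:\mathbb R^p\times\mathbb R^p\to\mathcal E$ and a matrix $R$ by

$$J(z_1,z_2)=\frac1{\sqrt2}\sum_{i=1}^p\big((z_1+z_2)_iv_i^-+(z_1-z_2)_iv_i^+\big),\qquad R=\begin{bmatrix}I&-qI\\-qI&I\end{bmatrix}.$$

Because $a_+/a_-=(1+q)^2/(1-q)^2$, we have $J^TAJ=cR^2$ with $c=a_-/(1-q)^2$. Hence $\Psi=JR^{-1}$ satisfies

$$\|\Psi z\|_A^2=c|z|^2.\tag{4.10}$$

Identify $\mathbb R^p$ with $\mathbb C^N$, where $N=p/2$. Take $U$ as in Lemma 4.2, and regard it as a real orthogonal matrix. Choose the rows of $B$ as follows:

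- The first $p$ rows are $2^{-1/2}[-U\ \ I]J^T$.
- The next $2p$ rows are a fixed orthonormal basis of the orthogonal complement of $\operatorname{ran}J$ in $\mathcal E$.
- The last $m-3p$ rows are fixed orthonormal vectors in $\mathcal E^\perp$. They exist because $m-3p\le n-4p$.

Then $BB^T=I$. Put $g=0$ and $f=A\Psi(e,0)$. The data given to the algorithm do not depend on $U$. A product with $B$ is simulated by one product with $U$, and a product with $B^T$ by one with $U^*$.

Put $W=\varphi(U)$. The kernel of $B$ is the sum of a subspace of $\mathcal E^\perp$ and

$$\{J(z,Uz):z\in\mathbb R^p\}=\{\Psi(z,Wz):z\in\mathbb R^p\}.$$

The solution $u_\star$ is the $A$-orthogonal projection of $u^0=\Psi(e,0)$ onto this kernel. The spaces $\mathcal E$ and $\mathcal E^\perp$ are $A$-orthogonal, and $W$ is orthogonal. By (4.10),

$$u_\star=\tfrac12\Psi(e,We),\qquad\|u^0-u_\star\|_A^2=c/2.$$

Write the $A$-orthogonal projection of $\hat u$ onto $\operatorname{ran}J$ as $\frac12\Psi(\hat z,\hat w)$. Then

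$$\mathrm{ERR}(\hat u)^2\ge\tfrac12|\hat w-We|^2.\tag{4.11}$$

Apply Lemma 4.2 for each fixed outcome of the algorithm's random choices, and then average. By (4.7) and (4.11), the mean of $\mathrm{ERR}(\hat u)^2$ over these choices and over $U$ is at least $q^{2t}/24$. Hence some fixed $U$ satisfies (a).

For (b), let $\tilde w$ be a unit vector nearest to $\hat w$. Then $|\tilde w-We|\le2|\hat w-We|$. The random variable $\eta=\ln(2/|\tilde w-We|)$ is nonnegative, and $\mathbb E\eta\le\ln(48q^{-2t})$ by (4.8). By (4.11), $\eta\ge-\ln(\sqrt2\varepsilon)$ with probability at least $2/3$. Therefore

$$-\tfrac23\ln(\sqrt2\varepsilon)\le\ln(48q^{-2t}).$$

Since $\sqrt2\cdot48^{3/2}<500$, this proves (b). □

For large $s$, the exponent in (a) nearly matches that of Algorithm 3.2. Indeed, let $s\ge2$ and let $k$ be a positive multiple of $4s$. Then $k/2$ steps with the pair $(0,1)$ have cost $k$. By (3.7), they give error at most $2q_{p'}^{(1-1/s)k}$ with $p'=k/(4s)+1$. Combining the two bounds gives the main result.

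**Theorem 4.2.** *Let $A$ be any symmetric positive definite matrix of order $n$, let $1\le m\le n$ and $0<\varepsilon\le1/6$, and define $\nu$ by (1.4). Consider all problems (1.1) with this $A$ and with $m$ constraints.*

*(a) On each of them, Algorithm 3.2 with $(\alpha,\omega)=(0,1)$ attains $\mathrm{ERR}\le\varepsilon$ within $3\nu$ steps, and thus at cost at most $6\nu$.*

*(b) If an algorithm of cost $k$ attains $\mathbb E\,\mathrm{ERR}^2\le\varepsilon^2$ on each of them, then*

$$k\ge\frac\nu{24}-1.$$

*(c) If $\varepsilon\le10^{-4}$, the same lower bound holds for algorithms that attain $\mathrm{ERR}\le\varepsilon$ with probability at least $2/3$ on each of them.*

*Proof.* Part (a) follows from Theorem 3.4. For (b) and (c), take $s=1$, so that $p=8(k+1)$ and $t=2k+1\le p/4$. We must show that $\nu\le3p$. This is clear if $m_0<3p$.

Otherwise $3p\le m\le n-p$, and Theorem 4.1 applies. In case (b),

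$$q_{3p}^{\,3p}\le q_p^{\,12t}\le(5\varepsilon)^{12}\le\varepsilon,$$

because $5^{12}<6^{11}$. In case (c),

$$q_{3p}^{\,3p}\le q_p^{\,12t}\le(500\varepsilon)^4\le\varepsilon.$$

In both cases $\nu\le3p$ by (1.4). □

## 5. Examples

The following comparisons are analytic. We say that a method is *of RHSS type* if, started from $(A^{-1}f,0)$, its $k$th multiplier lies in

$$\mathcal K_k=\operatorname{span}\{(G^{-1}S)^iG^{-1}r^0:\ 0\le i<k\}.$$

By (3.2) and (3.3), this includes the RHSS iteration with any sequence of parameters, and RHSS preconditioned GMRES. It also includes GSOR with $G$ as Schur complement approximation and, when $G=I$, the REHSS method. For these methods we measure the multiplier error $\|\lambda^k-\lambda_\star\|_S/\|\lambda_\star\|_S$, which equals $\mathrm{ERR}$ for Algorithm 3.2.

**Example 5.1.** *Methods of RHSS type can need order $\nu^2$ steps.* Let $n=2m$, and take

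$$A=\operatorname{diag}\big((L+e_me_m^T)^{-1},\tfrac14I\big),\qquad B=[I\ \ 0],\qquad f=0,\qquad g=e_1.$$

Then $S=L+e_me_m^T$, $\lambda_\star=(m,m-1,\dots,1)^T$ and $\|\lambda_\star\|_S^2=m$. Here $\|v\|_S^2=\sum_{i=1}^m(v_i-v_{i+1})^2$ with $v_{m+1}=0$. Every $\lambda\in\mathcal K_k$ vanishes beyond its $k$th entry, so $\|\lambda-\lambda_\star\|_S^2\ge m-k$. A method of RHSS type therefore needs at least $(1-\varepsilon^2)m$ steps.

The eigenvalues of $S$ are $4\sin^2\frac{(2i-1)\pi}{4m+2}$ for $1\le i\le m$. Hence for $p\le m$,

$$\sqrt{a_{n+1-p}/a_p}=\sin\frac{(2p-1)\pi}{4m+2}\ge\frac p{3m},\qquad q_p^{\,p}\le\exp\Big(-\frac{2p^2}{3m}\Big).$$

It follows that

$$\nu\le\Big\lceil\sqrt{\tfrac32m\ln(1/\varepsilon)}\Big\rceil.$$

Here $\kappa=a_1/a_n\asymp m^2$. For fixed $\varepsilon$, Algorithm 3.2 with the pair $(0,1)$ needs $O(\kappa^{1/4})$ steps for this $A$ and *every* $B$ with $m$ rows. Methods of RHSS type need order $\kappa^{1/2}$ steps for the $B$ above.

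**Example 5.2.** *The model problem (2.1).* By Lemma 2.1, $1-\rho_{RHSS}\asymp h$. The pair $(0,1)$ gives the same order, because $BAB^T$ is well conditioned. For an integer $1\le p\le m$, take instead

$$\omega=1,\qquad\alpha=ph-1-\beta h,\qquad\text{so that}\quad M=L+phI.$$

This choice is analogous to the second-order transmission conditions of optimized Schwarz methods [16]. By Lemma 2.1, the eigenvalues of $MS$ are

$$(\xi_j^2+ph)\mu_j\asymp jh+p/j,\qquad1\le j\le m.$$

The right side is always at least $2\sqrt{ph}$, and it is at most $2$ for $j\ge p$. Thus $\theta_p/\theta_m=O((ph)^{-1/2})$. With $p=1$, Theorem 3.1 gives the stationary factor

$$\rho_{opt}\le1-c_1h^{1/2},\qquad c_1=c_1(\beta)>0.$$

With $p=\lceil h^{-1/5}\rceil$, estimate (3.6) with $j=p-1$ shows that Algorithm 3.2 needs $O(h^{-1/5}\ln(2/\varepsilon))$ steps.

We next show that methods of RHSS type need at least order $h^{-1/4}$ steps in the worst case. Let $m$ be large and $l=\lceil\sqrt m\,\rceil$. By Lemma 2.1, $\mu_l/\mu_m\asymp\sqrt m$, so the interval $[\mu_m,\mu_l]$ has length at least $\mu_l/2$. By the same lemma, each of its points is within $3\mu_l/l$ of an eigenvalue in the interval.

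Let $\pi$ be a polynomial of degree at most $k$ with $\pi(0)=1$, and let $\|\pi\|$ be its maximum modulus on the interval. Markov's inequality for $\pi'$ and the extremal growth property of Chebyshev polynomials give

$$\|\pi\|\le\max_j|\pi(\mu_j)|+\frac{12k^2}l\|\pi\|,\qquad1\le\exp\big(O(km^{-1/4})\big)\|\pi\|.$$

For $k=\lfloor c_2m^{1/4}\rfloor$ with a small $c_2=c_2(\beta)>0$, it follows that $\max_j|\pi(\mu_j)|\ge1/4$.

Such a polynomial bound is attained for some right-hand side; compare [17]. Indeed, the minimax theorem provides weights $w_j\ge0$ with sum $1$ such that $\sum_jw_j\pi(\mu_j)^2\ge1/16$ for all these $\pi$. Choose $\lambda_\star$ so that its eigencomponents have squared $S$-norms $w_j$, and put $f=0$ and $g=S\lambda_\star$. After $k$ steps, every method of RHSS type has multiplier error at least $1/4$.

This comparison keeps the block $A$ fixed. Mesh-independent preconditioners for related problems are obtained in [5] by a mesh-dependent augmentation of $A$.

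**Example 5.3.** *Spectra of planar stiffness matrices.* Suppose that $a_{n+1-i}/a_1\asymp i/n$ for all $i$, as is typical of second-order elliptic problems in the plane. Then $x_p=\sqrt{a_{n+1-p}/a_p}\asymp\sqrt{p/n}$. We always have $-\ln q_p\ge2x_p$. If $x_p\le1/2$, then also $-\ln q_p\le4x_p$, and otherwise $p\asymp n$. Hence for $\varepsilon\le1/6$,

$$\nu\asymp\min\big\{m_0,\ n^{1/3}\ln^{2/3}(1/\varepsilon)\big\}.$$

By Theorem 4.2, this is the order of the optimal worst-case cost, up to an additive constant. The condition number alone gives the bound $O(n^{1/2}\ln(1/\varepsilon))$.

## 6. Conclusion

We replaced the scalar parameter of the RHSS preconditioner by a matrix that can be applied with the existing factorizations. With CG acceleration, the parameter-free member of the family has an error bound that discounts outliers at both ends of the spectrum of $A$. For every positive definite $A$ and every $\varepsilon\le1/6$, its worst-case number of products with $B$ and $B^T$ is optimal up to absolute constants, also among randomized algorithms. Methods of RHSS type can need quadratically more steps to reduce the multiplier error. On the model problem, a member with negative $\alpha$ improves the order of both the stationary and the accelerated iteration.

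The results assume exact arithmetic and exact inner solves, and rounding errors may delay the removal of outliers by CG. The lower bound is a worst case over constraint matrices, which need not be sparse. It does not apply to methods that read the entries of $B$, for example to factorize an augmented block.
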